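# Query Trade-off for Learning Ordered Multi-Terminal Binary Decision Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakamura's algorithm learns an ordered multi-terminal binary decision diagram (OMTBDD) with $n$ nodes, $m$ variables and $K$ sinks from $n$ equivalence and $O(n^2+n\log m)$ membership queries. We prove that, for any fixed $c\ge1$ and $m\ge5\log_2 n$, every deterministic learner limited to $cn$ equivalence queries needs $n^{1+(1-2K/n)/c}/\mathrm{polylog}(n)$ membership queries, whatever its running time and the size of its hypotheses. Nakamura's bound is therefore optimal up to a polylogarithmic factor when $K=O(n/\log n)$. A halving algorithm attains our exponent for all $c\ge1$ and $K\le n/2$ when $m=n^{o(1)}$. The same method gives the optimal exponent $1+1/c$ for finite automata.

## 1. Introduction

An *ordered binary decision diagram (OBDD)* computes a Boolean function by following a path in a directed acyclic graph, testing variables in a fixed order until it arrives at one of two sinks. An *ordered multi-terminal binary decision diagram (OMTBDD)* may have any number $K$ of sinks, and so it can represent a multi-class classifier.

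Nakamura [1] showed that an OMTBDD with $n$ nodes over $m$ variables can be identified with at most $n$ equivalence queries and $2n(\lceil\log_2m\rceil+3n)$ membership queries. These bounds do not depend on $K$, and they coincide with the earlier bounds for OBDDs [2]. The experiments in [1] indicate that they describe the growth of that algorithm's query counts correctly. They do not tell whether another algorithm could ask fewer queries.

In this paper, we determine how far the bounds can be improved. Fix $c\ge1$, and let $M_c(n,m,K)$ be the least number of membership queries that suffices for a deterministic learner with $cn$ equivalence queries. For $2\le K\le n/2$ and $m\ge5\log_2n$, we prove

$$
\Omega\!\left(\frac{n^{1+\eta}}{\log^{20}n}+n\log m\right)\le M_c(n,m,K)\le O\!\left(n^{1+\eta}\,m\log(nm)\right),\qquad \eta=\frac{1-2K/n}{c}. \tag{1}
$$

The lower bound is the main result. For $c=1$ and $K=O(n/\log n)$, it shows that the algorithms of [1, 2] are optimal up to a factor polylogarithmic in $n$, however large $m$ is. When $m$ is polylogarithmic in $n$, the two sides of (1) match for all $c$ and $K$. Some cases follow, with polylogarithmic factors omitted.

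| Sinks | Equivalence queries | Optimal number of membership queries |
|---|---|---|
| $2$ | $n$ | $n^2$ |
| $2$ | $cn$ | $n^{1+1/c}$ |
| $n/4$ | $n$ | $n^{3/2}$ |
| $K$ | $n$ | $n^{2-2K/n}$ |

Our adversary answers as if the target were the indicator of a random set $P$ of about $cn$ strings. In the end it must exhibit an $n$-node diagram that accepts $P$ and rejects every string it has declared negative. There are two difficulties. The diagram has fewer internal nodes than $P$ has elements, and the learner chooses the negative strings after seeing elements of $P$. We construct the diagram as an approximate membership filter in the sense of Bloom [18], and then correct its errors one by one. Since $c$ appears in the exponent, the construction cannot afford to waste any constant fraction of its nodes.

**Related Work.** The query model is due to Angluin [3], who gave a polynomial-time learner for deterministic finite automata (DFAs) [4]. Over a binary alphabet, the algorithm of Rivest and Schapire [5] uses $n$ equivalence queries and $O(n^2)$ membership queries, apart from a term for processing counterexamples. Gavaldà and Guijarro [6] adapted automata learning to OBDDs, and [1, 2] improved and extended their result.

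The closest earlier lower bounds concern automata. Balcázar, Díaz, Gavaldà and Watanabe [7] and Bshouty, Goldman, Hancock and Matar [8] studied the trade-off for sublinear numbers of equivalence queries. In particular, $\Omega(n/\log n)$ of them are needed if the membership queries are polynomially many. Balcázar et al. [9] and Kruger, Garhewal and Vaandrager [10] bounded the total number of queries from below. For fixed alphabets their bounds have order $n\log n$. With unrestricted hypotheses, the halving algorithm [3, 12] rules out a larger bound on the total. To our knowledge, no bound of order $n^{1+\Omega(1)}$ was known for DFAs or OBDDs when $n$ unrestricted equivalence queries are allowed.

We use several existing ideas. Our upper bound applies the generalized halving method of [8] to diagrams whose sink labels are erased. The $n\log m$ term comes from a standard adversary argument (compare [11]). The coupling in Lemma 4 is that of Mossel, Niles-Weed, Sun and Zadik [15], from their proof of the spread lemma [13, 14]. We observe that it also controls false positives. Sharing one random table among many groups of keys is a known device in hashing [16], and Lemma 1 gives a bipartite multigraph version of strongly balanced graphs [17]. All the lemmas we need are proved below.

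## 2. Preliminaries

Logarithms written $\log$ are binary. The variable order is $x_1,\dots,x_m$, and assignments are written as binary strings. Each internal node of an OMTBDD is labeled by a variable and has a $0$-edge and a $1$-edge. Variable indices increase along every path, and the sinks have distinct labels. Node counts include sinks unless we say *internal*.

Let $\mathcal C(n,m,K)$ be the class of functions from $\{0,1\}^m$ onto $\{0,\dots,K-1\}$ that have an OMTBDD with at most $n$ nodes. We put

$$r=n-2K+1.$$

A diagram with $n$ nodes and $K$ sinks has $2(n-K)$ edges, so $r$ is the number of its edges outside a spanning tree.

A *membership query* returns the value of the target at a chosen string. An *equivalence query* presents a hypothesis $h$ and returns either YES or a string on which $h$ differs from the target. The hypothesis may be an OMTBDD of any size, and hence any $K$-valued function. An *$(E,M)$-learner* for a class is a deterministic strategy that identifies every target in the class, for every choice of counterexamples, with at most $E$ equivalence and $M$ membership queries. It may know $n$, $m$ and $K$.

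We call an OBDD *layered* if every path from the root tests $x_1,x_2,\dots$ consecutively, and only paths that test all the variables can end in the $1$-sink.

The value of a layered OBDD over $m_0$ variables can be reset at a single string $z$ by adding $m_0$ internal nodes. Add a new path from a new root that follows $z$ to the desired sink. Direct the other edge of its $i$th node to the place where the old diagram arrives on reading $z_1\cdots z_{i-1}\bar z_i$. The result is again layered. We call this operation a *patch*.

## 3. Filter Diagrams

A filter diagram has four integer parameters: a power of two $a\ge2$, a number $b\ge2a-2$, a power of two $w=2^\ell\ge4$, and a number of groups $g\ge1$. We put

$$\theta=\frac{2a-2}{b}\le1,\qquad d=\lceil w^{1-\theta}\rceil\le2w^{1-\theta}.$$

We first define a bipartite multigraph $\Gamma$. Its vertices are $o_I,o_J,v_1,\dots,v_{2a-2}$, and its two sides, each of size $a$, are

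$$I=\{o_I\}\cup\{v_k: k\text{ odd}\},\qquad J=\{o_J\}\cup\{v_k:k\text{ even}\}.$$

Assign the real interval $[(k-1)/\theta,k/\theta]$ to $v_k$. These intervals cover $[0,b]$. For each $q=1,\dots,b$ there is one edge, defined as follows.

- If $[q-1,q]$ lies in the interval of $v_k$, edge $q$ joins $v_k$ to whichever of $o_I,o_J$ is on the opposite side.
- Otherwise $(q-1,q)$ contains exactly one point $k/\theta$, and edge $q$ joins $v_k$ to $v_{k+1}$.

The endpoints of edge $q$ are denoted by $i_q\in I$ and $j_q\in J$.

Let $\mathbb F$ be the field with $w$ elements, let $\zeta$ generate its multiplicative group, and let $\Lambda=\{\zeta^k:0\le k<w/2\}$. Partition $\mathbb F$ into $\lceil w/d\rceil$ parts of size at most $d$. A *slot* is a pair $(q,s)\in\{1,\dots,b\}\times\mathbb F$. Its *tag* $y(q,s)$ is the pair consisting of $q$ and the part that contains $s$. At most $d$ slots have the same tag, and the set $Y$ of tags satisfies $|Y|\le\min\{bw,2bw^\theta\}$.

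An input string encodes, in this order, five blocks

$$(\gamma,i,s)\in\{1,\dots,g\}\times I\times\mathbb F,\qquad j\in J,\qquad\alpha\in\Lambda,\qquad\beta\in\mathbb F,\qquad y\in Y.$$

The element $\alpha=\zeta^k$ is encoded by the $\ell-1$ bits of $k$, and $\beta$ by its coordinates in a basis over $\mathbb F_2$. The values of each other block are numbered consecutively from $0$ and written in binary. A string is *valid* if it contains no unused code, and $\gamma$ is then its *group*. The number of variables is

$$m_0=\lceil\log(gaw)\rceil+\log a+2\ell-1+\lceil\log|Y|\rceil.$$

A *wiring* is a family $\rho=(\rho_v)_{v\in I\cup J}$ of permutations of $\mathbb F$. It maps a valid string $z=(\gamma,i,s,j,\alpha,\beta,y)$ to

$$\phi_\rho(z)=\bigl(\alpha\,\rho_j^{-1}(\rho_i(s))+\beta,\ y\bigr)\in\mathbb F\times Y.$$

Take wirings $\rho^1,\dots,\rho^g$ and a single set $A\subseteq\mathbb F\times Y$. The *filter diagram* accepts a valid string $z$ of group $\gamma$ if and only if $\phi_{\rho^\gamma}(z)\in A$, and it rejects invalid strings. It is a layered OBDD made of four parts.

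1. A binary tree reads $(\gamma,i,s)$ and leads to the *hub* $(\gamma,\rho^\gamma_i(s))$. Unused codes lead to the $0$-sink. The tree has at most $gaw+\lceil\log(gaw)\rceil$ internal nodes.
2. Each of the $gw$ hubs $(\gamma,u)$ is a tree with $a-1$ internal nodes. It reads $j$ and enters the third part at the element $t=(\rho^\gamma_j)^{-1}(u)$.
3. There are $2\ell-1$ layers of $w$ nodes that transform $t$ into $\alpha t+\beta$. Each input bit equal to $1$ causes a multiplication by a fixed power of $\zeta$ or the addition of a fixed basis element.
4. For each resulting element $t'$, a trie accepts the tags $y$ with $(t',y)\in A$. The tries have at most $|A|\lceil\log|Y|\rceil$ internal nodes in total.

The last two parts are shared by all groups. The number of internal nodes is at most

$$2gaw+m_0(w+|A|). \tag{2}$$

Finally we define the random set $P$. For each group $\gamma$ and each slot $(q,s)$, it contains the string

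$$\bigl(\gamma,\ i_q,\ s,\ j_q,\ \alpha,\ \beta,\ y(q,s)\bigr),$$

where $(\alpha,\beta)$ is uniform in $\Lambda\times\mathbb F$, independently for each group and slot. Such a string determines its group and slot, so $|P|=gbw$. We write $P_\gamma$ for the part of $P$ in group $\gamma$.

**Example 1.** For $b=3(a-1)$ we have $\theta=2/3$, and $\Gamma$ consists of $a-1$ paths of length three between $o_I$ and $o_J$. A hub and its share of the first tree cost about $2a$ nodes, and $3(a-1)$ strings of $P$ pass through the hub. Thus there are about $3/2$ positive strings per node. The analysis shows that almost all of them can be accepted while any other given string is accepted with probability about $w^{-2/3}$. This leads to about $n^{5/3}$ membership queries against $3n/2$ equivalence queries.

## 4. Lower Bounds

### 4.1. Parameters

Let $r$ be larger than a suitable absolute constant, and put

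$$L=\log r,\qquad Q=\frac{r^{1+r/E}}{L^{19}}.$$

We define the adversary for $r\le E\le Q$. In this range $r^{r/E}\ge L^{19}$, and in particular $E\le rL$. Choose the powers of two $a,w$ and the integers $b,g$ by

$$L\le a<2L,\qquad \frac{r}{2L^9}<w\le\frac r{L^9},\qquad b=\left\lceil\frac{(2a+8)E}{r}\right\rceil,\qquad g=\left\lceil\frac E{bw}\right\rceil.$$

Then $b\le(2a+9)E/r\le5L^2$, and

$$E\le gbw\le2rL,\qquad 2gaw\le\frac{a}{a+4}\,r+2aw\le r-\frac rL+4Lw. \tag{3}$$

The numbers $gaw$, $aw$ and $|Y|$ are at most $r/2$, so $m_0\le4L$. Also

$$\theta\ge\frac rE\cdot\frac{2a-2}{2a+9}\ge\frac rE-\frac6L,$$

which gives $w^\theta\ge r^{r/E}/(128L^9)$. The density of the set $A$ will be $\delta=L^4/w^\theta$. The preceding estimates, together with $Q\le r^2/L^{19}$, yield

$$\delta\le\frac{128}{L^6}<1,\qquad\delta Q\le\frac{128\,r}{L^6},\qquad Q\le\frac{w^2}8. \tag{4}$$

### 4.2. Adversary

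Let $m\ge5\log n$. For $K\ge3$, fix an ordered tree $R$ over $x_2,\dots,x_m$ with $K-3$ internal nodes and $K-2$ leaves labeled $2,\dots,K-1$. For $K=2$, let $R$ be the $0$-sink. Extend each $f:\{0,1\}^{m_0}\to\{0,1\}$ to $m$ variables by

$$\hat f(x)=\begin{cases}f(x_2\cdots x_{m_0+1})&\text{if }x_1=0,\\ R(x)&\text{if }x_1=1.\end{cases}$$

If $f$ is nonconstant and has an OBDD with at most $r$ internal nodes, then $\hat f\in\mathcal C(n,m,K)$. Indeed, $\hat f$ needs at most $r+3=n$ nodes for $K=2$, and at most $r+3+(2K-5)<n$ nodes for $K\ge3$.

List $P$ as $p_1,p_2,\dots$ according to a fixed order of the pairs of a group and a slot. Let $f_\tau$ be the indicator of $\{p_1,\dots,p_\tau\}$.

**Algorithm 1** Adversary$(P)$

1. Set $\tau\gets0$ and $Z\gets\emptyset$.
2. On a membership query $x$, answer $\hat f_\tau(x)$ and execute Record$(x)$.
3. On an equivalence query $h\ne\hat f_\tau$, return the first $x$ with $h(x)\ne\hat f_\tau(x)$ and execute Record$(x)$.
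4. On an equivalence query $h=\hat f_\tau$, set $\tau\gets\tau+1$ and return the counterexample $0\,p_\tau\,0\cdots0$.

Record$(x)$ adds $z=x_2\cdots x_{m_0+1}$ to $Z$ if $x_1=0$ and $f_\tau(z)=0$. By (3), the list does not run out within $E$ equivalence queries.

### 4.3. Number of Queries

**Theorem 1.** *There is a constant $r_0$ with the following property. Let $K\ge2$, $r=n-2K+1\ge r_0$, $m\ge5\log n$ and $E\ge r$. Then every $(E,M)$-learner for $\mathcal C(n,m,K)$ satisfies*

$$E+M>\frac{r^{1+r/E}}{\log^{19}r}.$$

*This holds even if each counterexample is supplied with its target value.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *For $2\le K\le n/2$ and $m\ge5\log n$, every $(E,M)$-learner for $\mathcal C(n,m,K)$ satisfies $E+M\ge\frac n4\lfloor\log(m/2)\rfloor$.*

*Proof.* See Appendix B. ∎

## 5. Matching Algorithm

### 5.1. Pseudocode

Each function in $\mathcal C(n,m,K)$ partitions $\{0,1\}^m$ into $K$ classes according to its value. The algorithm takes votes among these partitions instead of among the functions. This avoids spending equivalence queries on the $K!$ ways of naming the sinks.

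A partition is *consistent* if any two strings already asked in membership queries lie in the same class exactly when their answers were equal. A consistent partition *predicts* at $x$ the value of an asked string in the class of $x$. If that class contains no asked string, it predicts the symbol $*$.

**Algorithm 2** Partition-Halving$(k)$

Repeat the following steps.

1. Let $\mathcal V$ be the set of consistent partitions. For each $x$, let $h(x)$ be a most frequent prediction in $\mathcal V$.
2. Look for a string $x$ such that $h(x)=*$ or at least $|\mathcal V|/k$ partitions disagree with $h(x)$. If there is one, ask a membership query for it.
3. If there is none, ask an equivalence query for $h$. On YES, output $h$ and stop. Otherwise ask a membership query for the counterexample.

### 5.2. Correctness and Efficiency

**Theorem 3.** *Let $2\le K\le n/2$, $E\ge n$ and $k=9m\,n^{r/E}$. Then Algorithm 2 learns $\mathcal C(n,m,K)$ with at most $E$ equivalence queries and at most $9m\,n^{1+r/E}\ln(9mn)+K+E$ membership queries.*

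*Proof.* See Appendix C. ∎

**Corollary 1.** *For fixed $c\ge1$, the bounds (1) hold as $n\to\infty$, uniformly for $2\le K\le n/2$ and $m\ge5\log n$.*

*Proof.* For $E=\lfloor cn\rfloor$ we have $\eta\le r/E\le\eta+O(1/n)$, so Theorem 3 gives the upper bound. Since $m\to\infty$, Theorem 2 gives $M=\Omega(n\log m)$, and hence $M\ge E$ for large $n$. This proves the lower bound if $\eta\le1/\log n$, because then $n^{1+\eta}\le2n$. Otherwise $r\ge\eta n\ge n/\log n$, and Theorem 1 applies. Using $\eta^\eta>1/2$, we obtain

$$2M\ge E+M>\frac{(\eta n)^{1+\eta}}{\log^{19}n}\ge\frac{n^{1+\eta}}{2\log^{20}n}.\qquad∎$$

**Corollary 2.** *Fix $c\ge1$. For DFAs over $\{0,1\}$ with at most $n$ states, allow $cn$ equivalence queries with arbitrary DFAs as hypotheses. The optimal number of membership queries of a deterministic learner is $\Omega(n^{1+1/c}/\log^{19}n)$ and $O(n^{1+1/c}\log n)$.*

*Proof.* A layered OBDD for $f$ with $r=n-2$ internal nodes becomes an $n$-state DFA for $f^{-1}(1)$ when all transitions from the two sinks are directed to the $0$-sink. The diagrams in the proof of Theorem 1 are layered. That proof therefore applies with the language $f^{-1}(1)$ in place of $\hat f$, with $p_\tau$ as the counterexample in Step 4, and with $Z$ recording the negative strings of length $m_0$.

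For the upper bound, the encoding of Appendix C shows that there are at most $8^nn^{n+1}$ target languages. Here we record one bit per transition, one accepting bit per state, and the endpoints of at most $n+1$ non-tree transitions. Run Algorithm 2 on the consistent languages themselves, with $k=8n^{(n+1)/\lfloor cn\rfloor}$. Their majority vote is regular, and the analysis of Appendix C applies with no occurrence of $*$. ∎

## 6. Conclusions and Future Work

With $n$ equivalence queries and $K=O(n/\log n)$ sinks, no deterministic learner improves the membership query bound of [1] by more than a polylogarithmic factor. For $5\log n\le m\le n^{o(1)}$, the optimal exponent with $cn$ equivalence queries is $1+(1-2K/n)/c$. It falls below $2$ as soon as $c>1$ or the sinks form a constant fraction of the nodes.

Several questions remain. We have not optimized the logarithmic factor, and we do not know whether $n$ equivalence queries force exactly $\Omega(n^2)$ membership queries. Our adversary selects the target after seeing the queries, so the proof does not cover bounded-error randomized learners. Algorithm 2 shows that the exponent of the lower bound is best possible, but it enumerates exponentially many diagrams and is not a practical replacement for the algorithm of [1]. It is also open whether its factor $m$ can be reduced to $\mathrm{polylog}(m)$.

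## Appendix A. Proof of Theorem 1

Lemmas 1–3 show that random wirings rarely cause collisions and that two of them map $P_\gamma$ to nearly disjoint sets. Lemma 4 then lets every group fit its wiring to the same random set $A$. Lemma 5 combines these facts into a small diagram that separates $P$ from the negative strings.

**Lemma 1.** *Every set $F$ of edges of $\Gamma$ contains a forest with at least $\theta|F|$ edges.*

*Proof.* By treating components separately, we may assume that $F$ is connected with vertex set $X$. It suffices to show $\theta|F|\le|X|-1$.

If $X$ contains neither $o_I$ nor $o_J$, then $F$ is a path, because consecutive vertices $v_k,v_{k+1}$ are joined by at most one edge. Thus $|F|=|X|-1$.

Otherwise $X$ contains at most $|X|-1$ of the vertices $v_k$. The unit interval $[q-1,q]$ of each edge $q\in F$ is covered by the intervals of its endpoints. Comparing lengths gives $|F|\le(|X|-1)/\theta$. ∎

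**Lemma 2.** *For distinct valid strings $z,z'$ of the same group and a uniform wiring $\rho$, we have $\Pr[\phi_\rho(z)=\phi_\rho(z')]\le2/w$.*

*Proof.* We may assume that the tags are equal. Use primes for the blocks of $z'$, and put $t=\rho_j^{-1}(\rho_i(s))$ and $t'=\rho_{j'}^{-1}(\rho_{i'}(s'))$.

If $(i,s,j)=(i',s',j')$, then $t=t'$ is uniform and $(\alpha,\beta)\ne(\alpha',\beta')$. Two distinct affine maps agree on at most one element, so the probability is at most $1/w$.

Otherwise, given $t$, the element $t'$ is uniform on $\mathbb F$ if $(i,j)\ne(i',j')$, and uniform on $\mathbb F\setminus\{t\}$ if $(i,j)=(i',j')$. Since $\alpha'\ne0$, only one value of $t'$ gives equality. The probability is at most $1/(w-1)$. ∎

**Lemma 3.** *Let $\rho,\rho'$ be uniform wirings, independent of each other and of $P$. For every group $\gamma$ and every $\lambda\ge1$,*

$$\mathbb E\,\lambda^{|\phi_\rho(P_\gamma)\cap\phi_{\rho'}(P_\gamma)|}\le\exp\bigl(7\lambda bw^{1-\theta}\bigr).$$

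*Proof.* For a slot $(q,s)$, put $t_\rho(q,s)=\rho_{j_q}^{-1}(\rho_{i_q}(s))$. Let $U$ be the set of slots on which $t_\rho$ and $t_{\rho'}$ agree.

**Claim 1.** *$\mathbb E\,\lambda^{|U|}\le\exp(3\lambda bw^{1-\theta})$.*

*Proof of Claim 1.* Fix $\rho$ and a set $V$ of slots. The permutations $\pi_v=\rho'_v\circ\rho_v^{-1}$ are independent and uniform. Say that the slot $(q,s)$ *uses* $u=\rho_{i_q}(s)$. This slot belongs to $U$ if and only if $\pi_{i_q}(u)=\pi_{j_q}(u)$.

Distinct slots that use the same $u$ have distinct edges $q$. Let $F_u$ be the set of edges of the slots in $V$ that use $u$, so that $\sum_u|F_u|=|V|$. Fix an order of $I\cup J$. Call a pair $(v,u)$ *forced* if $v$ is not the first vertex of its component in the graph $(I\cup J,F_u)$. For each $u$, the number of forced pairs is the size of a maximal forest in $F_u$. By Lemma 1, at least $\theta|V|$ pairs are forced.

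If $V\subseteq U$, then every forced pair $(v,u)$ satisfies $\pi_v(u)=\pi_{v'}(u)$, where $v'$ is the first vertex of the component. Expose the permutations in the fixed order. If $v$ occurs in $k$ forced pairs, the earlier permutations prescribe $k$ values of $\pi_v$. They are attained with conditional probability at most

$$\frac{(w-k)!}{w!}\le(w!)^{-k/w}\le(\mathrm e/w)^k.$$

Hence $\Pr[V\subseteq U]\le(\mathrm e/w)^{\theta|V|}$, and

$$\mathbb E\,\lambda^{|U|}\le\sum_V\lambda^{|V|}\Pr[V\subseteq U]\le\bigl(1+\lambda(\mathrm e/w)^\theta\bigr)^{bw}\le\exp(3\lambda bw^{1-\theta}).\qquad∎$$

**Claim 2.** *For fixed $\rho$ and $\rho'$,*

$$\mathbb E_P\,\lambda^{|\phi_\rho(P_\gamma)\cap\phi_{\rho'}(P_\gamma)|}\le\lambda^{|U|}\exp(4\lambda bw^{1-\theta}).$$

*Proof of Claim 2.* Expose the strings of $P_\gamma$ one at a time. Let $S$ and $S'$ be the images under $\phi_\rho$ and $\phi_{\rho'}$ of the strings exposed so far. A slot in $U$ adds the same element to both sets, and so increases $|S\cap S'|$ by at most one.

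A slot outside $U$ adds $(\alpha t+\beta,y)$ to $S$ and $(\alpha t'+\beta,y)$ to $S'$, where $y$ and $t\ne t'$ are fixed. These two elements are different. The increase is therefore at most $X+X'$, where $X$ indicates that the first element was already in $S'$, and $X'$ that the second was already in $S$.

Each of $S,S'$ contains at most $d$ elements with tag $y$. Each of $\alpha t+\beta$ and $\alpha t'+\beta$ is uniform on $\mathbb F$. Together they determine $(\alpha,\beta)$, which is uniform on $w^2/2$ values. Thus, conditionally on the earlier strings,

$$\mathbb E\,\lambda^{X+X'}\le\mathbb E\,(1+\lambda X)(1+\lambda X')\le1+\frac{2\lambda d}w+\frac{2\lambda^2d^2}{w^2}\le\exp\Bigl(\frac{2\lambda d}w\Bigr).$$

Multiplying over at most $bw$ slots and using $d\le2w^{1-\theta}$ proves the claim. ∎

The lemma follows from the two claims. ∎

**Lemma 4.** *Let $\mu$ be a distribution on a finite set whose elements $\rho$ are assigned subsets $S_\rho$ of a finite set $\Omega$. Let $0<\delta<1$, and let $\nu$ be the law of the random subset of $\Omega$ that contains each element independently with probability $\delta$. There is a joint distribution of $\rho\sim\mu$ and $A\sim\nu$ such that*

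*(i) $\Pr[\omega\in A\mid\rho]\le\delta$ for every $\omega\notin S_\rho$, and*

*(ii) $\displaystyle\mathbb E\,|S_\rho\setminus A|\le\ln\sum_{\sigma,\sigma'}\mu(\sigma)\mu(\sigma')(\mathrm e/\delta)^{|S_\sigma\cap S_{\sigma'}|}$.*

*Proof.* Following [15], draw $\rho'\sim\mu$ and $A\sim\nu$ independently, and put $A^+=A\cup S_{\rho'}$. Then draw $\rho$ afresh from the conditional law of $\rho'$ given $A^+$. The pairs $(\rho,A^+)$ and $(\rho',A^+)$ have the same law. Therefore $\rho\sim\mu$, $S_\rho\subseteq A^+$, and $\Pr[\omega\in A^+\mid\rho]=\delta$ for $\omega\notin S_\rho$. Since $A\subseteq A^+$, (i) follows. We also have $S_\rho\setminus A\subseteq S_\rho\cap S_{\rho'}$.

For $C\subseteq\Omega$, put

$$W_\sigma(C)=\mathbf 1[S_\sigma\subseteq C]\,\delta^{-|S_\sigma|},\qquad W(C)=\sum_\sigma\mu(\sigma)W_\sigma(C).$$

Then $\Pr[A^+=C]=\nu(C)W(C)$. For $W(C)>0$, the triple $(\rho,\rho',A^+)$ equals $(\sigma,\sigma',C)$ with probability

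$$\mu(\sigma)\mu(\sigma')\,\nu(C)\,W_\sigma(C)W_{\sigma'}(C)/W(C).$$

Because $\sum_C\nu(C)W_\sigma(C)W_{\sigma'}(C)=\delta^{-|S_\sigma\cap S_{\sigma'}|}$, it follows that

$$\mathbb E\bigl[W(A^+)\,\mathrm e^{|S_\rho\cap S_{\rho'}|}\bigr]=\sum_{\sigma,\sigma'}\mu(\sigma)\mu(\sigma')(\mathrm e/\delta)^{|S_\sigma\cap S_{\sigma'}|}.$$

By Jensen's inequality, $\mathbb E\ln W(A^+)+\mathbb E|S_\rho\cap S_{\rho'}|$ is at most the logarithm of the right-hand side. Finally, $\mathbb E[1/W(A^+)]\le1$ implies $\mathbb E\ln W(A^+)\ge0$, again by Jensen's inequality. This proves (ii). ∎

**Lemma 5.** *Take the parameters of Section 4.1. Let $Z\subseteq\{0,1\}^{m_0}$ be an arbitrary function of $P$ with $|Z|\le Q$. With probability at least $3/4$ over $P$, some layered OBDD with at most $r-2m_0$ internal nodes accepts all of $P$ and rejects all of $Z\setminus P$.*

*Proof.* Condition on $P$, which also fixes $Z$. For each group $\gamma$, apply Lemma 4 to the uniform distribution on wirings, with $\Omega=\mathbb F\times Y$ and $S_\rho=\phi_\rho(P_\gamma)$. Draw a single set $A\sim\nu$. Then draw each $\rho^\gamma$ from its conditional law given $A$ in the coupling for group $\gamma$. Given $P$, every pair $(\rho^\gamma,A)$ has the law provided by Lemma 4, and in particular $\rho^\gamma$ is uniform.

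We estimate the size and the errors of the resulting filter diagram. First,

$$\mathbb E|A|=\delta w|Y|\le2L^4bw\le10r/L^3.$$

Next, at most $d$ strings of $P_\gamma$ have any given tag. By Lemma 2, every valid string $z$ of group $\gamma$ satisfies

$$\Pr\bigl[\phi_{\rho^\gamma}(z)\in\phi_{\rho^\gamma}(P_\gamma\setminus\{z\})\ \big|\ P\bigr]\le\frac{2d}w\le\frac4{w^\theta}=\frac{4\delta}{L^4}. \tag{5}$$

*Rejected strings of $P$.* Average Lemma 4(ii) over $P$, use the concavity of the logarithm, and apply Lemma 3 with $\lambda=\mathrm e/\delta$. This gives

$$\mathbb E\,|\phi_{\rho^\gamma}(P_\gamma)\setminus A|\le\frac{7\mathrm e\,bw^{1-\theta}}\delta\le\frac{20bw}{L^4}.$$

The number of rejected strings of $P_\gamma$ is at most $|\phi_{\rho^\gamma}(P_\gamma)\setminus A|$ plus the number of strings that share their image with another string of $P_\gamma$. By (5) and (3), the expected number of rejected strings in all groups is at most $24gbw/L^4\le48r/L^3$.

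*Accepted strings of $Z\setminus P$.* Invalid strings are rejected. Let $z\in Z\setminus P$ be valid and of group $\gamma$. Given $P$, its image belongs to $\phi_{\rho^\gamma}(P_\gamma)$ with probability at most $\delta$, by (5). Its image belongs to $A\setminus\phi_{\rho^\gamma}(P_\gamma)$ with probability at most $\delta$, by Lemma 4(i). By (4), the expected number of accepted strings is at most $2\delta Q\le r/L^3$.

Let $T$ be the total number of errors of these two kinds. We have shown that $\mathbb E(|A|+T)\le60r/L^3$. By Markov's inequality, with probability at least $3/4$ over $P$ there are wirings and a set $A$ with $|A|+T\le240r/L^3$. Patch the $T$ errors. By (2), (3) and $m_0\le4L$, the number of internal nodes is at most

$$r-\frac rL+4Lw+4L\Bigl(w+\frac{240r}{L^3}\Bigr)=r-\frac rL+O\Bigl(\frac r{L^2}\Bigr).$$

This is at most $r-2m_0$ for large $r$. ∎

*Proof of Theorem 1.* Suppose that an $(E,M)$-learner has $E+M\le Q$. Then $r\le E\le Q$, so Section 4.1 applies. Run the learner against Adversary$(P)$ for random $P$, until it asks no further query or is about to exceed one of its budgets. If counterexamples carry values, the adversary supplies the value of $\hat f_\tau$ for the current $\tau$. The final set $Z$ is a function of $P$, and $|Z|\le Q$.

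We first bound the probability that $Z$ meets $P$. Consider the event that a given query in the sequence records a given string $z$ while the counter equals $\tau$. This event is determined by $p_1,\dots,p_\tau$, and it implies that $z$ is none of these strings. Among the later strings of $P$, only one can possibly equal $z$, because a string determines its group and slot. That string is independent of $p_1,\dots,p_\tau$ and uniform on $w^2/2$ values. Summing over the queries and using (4) gives

$$\Pr[Z\cap P\ne\emptyset]\le2Q/w^2\le1/4.$$

By Lemma 5, we can therefore fix $P$ so that $Z\cap P=\emptyset$ and some layered OBDD with at most $r-2m_0$ internal nodes accepts $P$ and rejects $Z$.

Of the $w^2/2$ strings associated with one group and slot, one is in $P$ and at most $w^2/8$ are in $Z$. Choose two others, $z_0$ and $z_1$. Patch the diagram to have value $0$ at $z_0$, and then to have either value at $z_1$. This produces two different nonconstant functions $f$ and $f'$. Both have layered OBDDs with at most $r$ internal nodes, and both are $1$ on $P$ and $0$ on $Z$.

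The functions $\hat f$ and $\hat f'$ belong to $\mathcal C(n,m,K)$, and every answer of the adversary is correct for both. Hence the learner either exceeds a budget on a target in the class, or fails to identify one of these two targets. This is a contradiction. ∎

## Appendix B. Proof of Theorem 2

Put $N=\lfloor(n-K+1)/2\rfloor$ and $s=\lfloor\log(m/2)\rfloor$. Then $N\ge n/4$ and $2N\ge K$. Take an ordered tree with $N-1$ internal nodes and leaves $u=0,\dots,N-1$, using the first $\lceil\log N\rceil$ variables. Replace leaf $u$ by a node that tests one of the last $2^s$ variables and leads to the sinks $2u\bmod K$ and $(2u+1)\bmod K$. The diagram has $2N-1+K\le n$ nodes and takes all $K$ values. Different choices of the tested variables give different functions.

For each $u$, the adversary keeps a set $C_u$ of candidate variables, initially of size $2^s$.

- Suppose a membership query $x$ reaches $u$. If $|C_u|>1$, the adversary retains half of $C_u$ on which $x$ is constant. It answers with the value that is now determined.
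- On an equivalence query $h$, it picks $u$ with $|C_u|>1$. It chooses a string $x$ that reaches $u$ and is $1$ on exactly half of $C_u$. It retains a half for which the target value differs from $h(x)$, and returns $x$.

Every choice of variables from the sets $C_u$ remains consistent with the answers, and each query halves at most one set. At least two targets therefore remain until $Ns$ queries have been asked. ∎

## Appendix C. Proof of Theorem 3

We first count the partitions. Traverse a reduced OMTBDD depth first, taking $0$-edges first. For each edge, record whether it leads to a new internal node, a new sink or a node already visited. There are at most $2n$ such symbols. Record also the variable of each internal node, and the endpoint of each edge of the third kind. A diagram with $n'\le n$ nodes and $K$ sinks has $2(n'-K)-(n'-1)\le r$ edges of the third kind.

These records determine the diagram except for its sink labels. The traversal determines where the records end, so they can be padded to fixed lengths. The number of partitions is therefore at most

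$$N=(9m)^nn^r.$$

Since $E\ge n$, we have $N\le k^E$.

Define the *outcome* of a membership query to be its answer if that value has occurred before, and $*$ otherwise. A partition stays consistent exactly when it predicted the outcome. The partition of the target always stays consistent.

In Step 3, $h$ never takes the value $*$, and the outcome at the counterexample differs from the value of $h$. Fewer than $|\mathcal V|/k$ partitions survive. After $E$ counterexamples, fewer than $N/k^E\le1$ would remain, which is impossible. Thus there are at most $E-1$ counterexamples and at most $E$ equivalence queries.

For a query $x$ in Step 2, there are three cases.

- The outcome differs from $h(x)$. Then at most half of $\mathcal V$ survives, since $h(x)$ is a most frequent prediction.
- The outcome is $h(x)\ne*$. Then at least $|\mathcal V|/k$ partitions are removed.
- The outcome is $h(x)=*$. Then a new value has occurred, which happens at most $K$ times.

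Since $k\ge2$, each of the first two cases multiplies $|\mathcal V|$ by at most $1-1/k$. Together they occur at most $k\ln N\le kn\ln(9mn)$ times. The algorithm therefore stops, necessarily after a YES answer, and it asks at most $kn\ln(9mn)+K+E$ membership queries. ∎
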